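\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Convergence of Successive Convex Approximation Based Off-Policy Optimization: A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Tian, Liu, Huang and Luo for successive convex approximation based off-policy optimization (SCAOPO). It asserts that, almost surely, every limiting point satisfying a Slater condition is a Karush-Kuhn-Tucker (KKT) point. We show that it cannot be proved in its stated generality: it fails for a smooth problem with two states, four actions and one constraint, however small the initial step size. We give a short proof of the same conclusion, from any initial point and for policies with a bounded Lipschitz score, under either of two conditions. The first is a weak Sard condition, and it allows all the original step sizes. The second covers the step sizes $\beta_0/(t+1)$ with small $\beta_0$, and it asks nothing further of the problem. The proof consists of one concentration bound and a comparison of each update with a fixed test point.
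\end{abstract}

\section{Introduction}
\subsection{Background}
In constrained reinforcement learning, an agent minimizes one long-run average cost while keeping others below given limits. The SCAOPO algorithm of Tian et al.\ \cite{scaopo} does this along a single trajectory. It estimates the costs and their gradients from stored experiences, builds convex quadratic surrogates, and moves toward the solution of the surrogate problem.

Theorem 1 of \cite{scaopo} states that, given a feasible initial point and a sufficiently small initial step size, every limiting point satisfying the Slater condition is almost surely a KKT point. Our aim is a simpler proof. The statement itself turns out to be false, so we prove a corrected version and give a counterexample to the original.

\subsection{Related Works}
\textbf{Existing proofs:} The argument in \cite{scaopo} obtains consistency of the estimates from auxiliary trajectories, a perturbation bound for stationary distributions and a lemma of Ruszczy\'nski \cite{rus}. It then confines the iterates to a sublevel set of the constraint violation. The last step, that the update direction vanishes, is deferred to Liu, Lau and Kananian \cite{cssca}. Later work \cite{yecui,fused} also invokes the argument of \cite{cssca}. We know of no independent proof for SCAOPO.

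\textbf{Sard-type arguments:} Deducing convergence from local descent and a thin set of stationary values is a classical idea \cite{nur,bhs}, and our Lemma~\ref{lem:descent} is a version of it. The closest work is by Choudhary et al.\ \cite{ghost}, who apply it to expectation constraints. They analyze a different algorithm, with unbiased directions, using a penalty function and a constraint qualification on a compact set containing all iterates.

\textbf{Other methods:} Freezing the policy over a mixing window is due to earlier work such as \cite{zou}, and is also used in \cite{scaopo}. Moving a test point toward a Slater point is standard in successive convex approximation \cite{raz}. Our counterexample borrows the spiral shape of the known examples of nonconvergent gradient descent \cite{ama}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Short convergence proof:} Theorem~\ref{thm:main} gives the conclusion of \cite{scaopo} under a weak Sard condition, or for small harmonic step sizes, without a feasible initial point. Appendices~\ref{app:cons} and~\ref{app:main} contain the whole proof and use no result of \cite{scaopo} or \cite{cssca}.
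\item \textbf{Counterexample:} Theorem~\ref{thm:counter} shows that some additional condition is necessary, even for polynomial step sizes in the range recommended in \cite{scaopo}.
\end{itemize}

Sections~\ref{sec:prob} and~\ref{sec:algo} recall the problem and the algorithm. Sections~\ref{sec:conv} and~\ref{sec:counter} state the results, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:prob}
Consider a constrained Markov decision process (CMDP) with states $s\in\mathcal S$, actions $a\in\mathcal A$, policies $\pi_\theta(a|s)$ and costs $C_0,\dots,C_m$. We absorb the constraint limits into the costs. With $J_i(\theta)$ the long-run average of $C_i$ under $\pi_\theta$, the problem is
\begin{equation}\label{eq:prob}
\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J(\theta)\triangleq\max_{1\le i\le m}J_i(\theta)\le0 .
\end{equation}
A feasible $\theta$ is a KKT point if there are $\nu_1,\dots,\nu_m\ge0$ with $\nu_iJ_i(\theta)=0$ and $(\nabla J_0(\theta)+\sum_i\nu_i\nabla J_i(\theta))^\T(z-\theta)\ge0$ for all $z\in\Theta$.

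\begin{assumption}\label{as:prob}
\textit{(Problem structure):}
\begin{enumerate}
\item $\Theta\subset\mathbb R^{n_\theta}$ is compact and convex, and $\mathcal S,\mathcal A$ are compact.
\item Each $C_i$ is bounded and each $\nabla J_i$ is Lipschitz. The policy is Lipschitz in $\theta$ in total variation, uniformly in $s$.
\item There are $m_c>0$ and $\rho\in(0,1)$ such that, under any fixed $\pi_\theta$ and from any initial state, the law of $s_t$ is within $m_c\rho^t$ of the stationary law in total variation.
\item The score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.
\end{enumerate}
\end{assumption}
Items 1)--3) are assumed in \cite{scaopo}, and boundedness of the score is used in its Appendix A. The Lipschitz property of the score is our addition. We use it because the algorithm evaluates the score of stored samples at a parameter that depends on those samples.

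The policy gradient theorem \cite{pg} states that
\begin{equation}\label{eq:pg}
\nabla J_i(\theta)=\sum_{l\ge0}\E\big[(C_i(s_l,a_l)-J_i(\theta))\,\psi_\theta(s_0,a_0)\big]
\end{equation}
for the stationary chain under $\pi_\theta$. By item 3), the $l$-th term is $O(\rho^l)$. The score has mean zero, so each term is unchanged if $J_i(\theta)$ is replaced by another constant.

\section{SCAOPO Algorithmic Framework}\label{sec:algo}
\subsection{Summary of SCAOPO Algorithm}
At iteration $t$, the agent draws $a_t\sim\pi_{\theta^t}(\cdot|s_t)$ and computes the estimates $\tilde J_i^t,\tilde g_i^t$ given below. Starting from fixed initial values, it updates
\[
(\hat J_i^t,\hat g_i^t)=(1-\alpha_t)(\hat J_i^{t-1},\hat g_i^{t-1})+\alpha_t(\tilde J_i^t,\tilde g_i^t).
\]
For constants $\varsigma_i>0$, the surrogate functions are
\[
\bar J_i^t(z)=\hat J_i^t+(\hat g_i^t)^\T(z-\theta^t)+\varsigma_i\norm{z-\theta^t}^2 .
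\]
The \emph{objective update} lets $\bar\theta^t$ minimize $\bar J_0^t$ over $\{z\in\Theta:\max_{i\ge1}\bar J_i^t(z)\le0\}$. If that set is empty, the \emph{feasible update} lets $\bar\theta^t$ minimize $\max_{i\ge1}\bar J_i^t$ over $\Theta$. In both cases
\[
\theta^{t+1}=\theta^t+\beta_td^t,\qquad d^t=\bar\theta^t-\theta^t .
\]

\subsection{Estimation of $\tilde J_i^t$ and $\tilde g_i^t$}
The estimates use the last $2T$ experiences, where $T=T_t$. Those with negative indices are collected beforehand. Writing $C_{i,k}=C_i(s_k,a_k)$,
\begin{align}
\tilde J_i^t&=\frac1{2T}\sum_{k=t-2T+1}^{t}C_{i,k},\notag\\
\tilde g_i^t&=\frac1T\sum_{k=t-2T+1}^{t-T}\ \sum_{l=0}^{T-1}(C_{i,k+l}-\hat J_i^t)\,\psi_{\theta^t}(s_k,a_k).\label{eq:grad}
\end{align}

\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as:step}
\textit{(Step sizes and window):} The sequences $\alpha_t,\beta_t\in(0,1]$ are nonincreasing, and
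\begin{enumerate}
\item $1/\alpha_t=O(t^\kappa)$ for some $\kappa\in(0,1)$, and $\sum_t\alpha_t^2<\infty$;
\item $\sum_t\beta_t=\infty$ and $\beta_t/\alpha_t\to0$;
\item $T_t=O(\log t)$ and $\rho^{T_t}=O(1/t)$.
\end{enumerate}
\end{assumption}
Items 1) and 2) are part of Assumption 2 of \cite{scaopo}, and item 3) is the window chosen in its proof. Let $\F_t$ be the history up to and including $s_t$, and put
\begin{align*}
\delta_t&=\beta_t+\max_i\big(|\hat J_i^t-J_i(\theta^t)|+\norm{\hat g_i^t-\nabla J_i(\theta^t)}\big),\\
\varepsilon_t&=t^{-1/4}\log^3t+\max_{t/2<k\le t}\beta_k/\alpha_k .
\end{align*}

\begin{lemma}\label{lem:cons}
\textit{(Consistency with a rate):} Under Assumptions~\ref{as:prob} and~\ref{as:step}, there is a constant $K$ such that
\[
\Pr\big(\delta_t>K\varepsilon_t\mid\F_{\lfloor t/4\rfloor}\big)\le t^{-2},\qquad t\ge2 .
\]
In particular, $\delta_t=O(\varepsilon_t)\to0$ almost surely.
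\end{lemma}
The proof is in Appendix~\ref{app:cons}. Uniformly in $z\in\Theta$, we have $\bar J_i^t(z)=M_i(z;\theta^t)+O(\delta_t)$, where
\[
M_i(z;\theta)=J_i(\theta)+\nabla J_i(\theta)^\T(z-\theta)+\varsigma_i\norm{z-\theta}^2 .
\]
Thus $M_i(\cdot\,;\theta^*)$ are the converged surrogate functions at a limiting point $\theta^*$.

\textbf{Slater condition:} It holds at $\theta$ if some $z\in\Theta$ has $M_i(z;\theta)<0$ for all $i\ge1$. By continuity, it is equivalent to require $z\in\operatorname{relint}\Theta$, as in \cite{scaopo}.

Let $Z_+$ be the set of infeasible $\theta$ that minimize $\max_{i\ge1}M_i(\cdot\,;\theta)$ over $\Theta$. These are the infeasible stationary points of $J$, and all of them violate the Slater condition. Let $Z_0$ be the set of feasible points that are KKT points or violate the Slater condition. Let $\LL$ be the set of limiting points of $\{\theta^t\}$. An interval always means one of positive length.

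\begin{theorem}\label{thm:main}
\textit{(Convergence of SCAOPO):} Let Assumptions~\ref{as:prob} and~\ref{as:step} hold, and let $\theta^0\in\Theta$ be arbitrary. Almost surely, if
\begin{itemize}
\item[(A)] neither $J(\LL\cap Z_+)$ nor $J_0(\LL\cap Z_0)$ contains an interval, or
\item[(B)] $\limsup_t t\beta_t<\min\{1/4,\,1-\kappa\}$,
\end{itemize}
then every limiting point satisfying the Slater condition is a KKT point of Problem \eqref{eq:prob}.
\end{theorem}
The proof is in Appendix~\ref{app:main}. For $\beta_t=\beta_0/(t+1)$, condition (B) is the requirement in \cite{scaopo} that $\beta_0$ be small, now with an explicit threshold. Condition (A) holds on every run if the problem has the weak Sard property that $J(Z_+)$ and $J_0(Z_0)$ contain no interval. It also holds whenever the iterates converge, and in the following case, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
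Let Assumptions~\ref{as:prob} and~\ref{as:step} hold, let $\Theta$ be a polytope, and let each $J_i$ be of class $C^{n_\theta}$ near $\Theta$. Almost surely, if all limiting points satisfy the Slater condition, then all are KKT points.
\end{corollary}

\textbf{Remark 1.} \textit{(What makes the proof shorter):}
\begin{itemize}
\item \textbf{Estimation:} Values and gradients are treated together, because the accuracy of the baseline $\hat J_i^t$ in \eqref{eq:grad} is irrelevant. Stationary laws of different policies are never compared.
\item \textbf{Optimization:} We only compare $\bar\theta^t$ with a test point. This removes the sublevel-set argument of \cite{scaopo}, as well as the multiplier bounds, penalty function and continuity of the subproblem solution used in \cite{ghost}.
\end{itemize}

\section{A Counterexample}\label{sec:counter}
\begin{theorem}\label{thm:counter}
\textit{(Failure without (A) or (B)):} Take $\varsigma_0=\varsigma_1=1/2$, $T_t=\lceil\log(t+2)\rceil$ and
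\[
\alpha_t=(t+1)^{-0.6},\qquad\beta_t=\beta_0(t+1)^{-0.85}.
\]
There are a CMDP satisfying Assumption~\ref{as:prob}, with $m=1$ and $J_0,J_1\in C^\infty$, and strictly feasible points $\theta^0,\theta^*\in\operatorname{int}\Theta$ with $\nabla J_0(\theta^*)\ne0$, such that for every sufficiently small $\beta_0>0$ we have $\Pr(\theta^*\in\LL)>0$.
\end{theorem}
The proof is in Appendix~\ref{app:counter}. All hypotheses of \cite[Theorem 1]{scaopo} hold here. The point $\theta^*$ satisfies the Slater condition, with $z=\theta^*$, and is not a KKT point. On the event we construct, all limiting points are feasible but $d^t\not\to0$. So the argument of \cite{scaopo} fails at the second assertion of its Lemma 3, whose proof is omitted there.

The mechanism is as follows. While lowering $J_0$, the iterates climb a hill of $J_1$ that is too low to be detected through the noise. Later the estimates improve and reveal the violation. Feasible updates then lead down the far side of the hill, which raises $J_0$ again. Ever lower hills, placed along a spiral, repeat this forever.

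\section{Conclusion}\label{sec:concl}
The KKT guarantee for SCAOPO has a short proof under a weak Sard condition or for small harmonic step sizes, and it then holds from any initial point. For general step sizes, a feasible initial point and a small initial step do not suffice.

\appendices
\section{Proof of Lemma \ref{lem:cons}}\label{app:cons}
Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. Fix $i$, and write $X_t=(\tilde J_i^t,\tilde g_i^t)$, $\hat X_t=(\hat J_i^t,\hat g_i^t)$ and $H=(J_i,\nabla J_i)$. Both $X_t$ and $\hat X_t$ are deterministically $O(\log t)$, so it suffices to treat large $t$. Since $t\alpha_t^2\le\sum_k\alpha_k^2$, both step sizes are $O(t^{-1/2})$.

1. \emph{Freezing the policy.} Let $n=t-3T_t$. For $n\le k\le t$, the differences $\theta^k-\theta^n$ and $\hat J_i^k-\hat J_i^{n-1}$ are $O(t^{-1/2}\log t)$. Hence each of the following successive changes alters $\E[X_t|\F_n]$ by $O(t^{-1/2}\log^3t)$.
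\begin{itemize}
\item In \eqref{eq:grad}, replace $\theta^t$ and $\hat J_i^t$ by the $\F_n$-measurable $\theta^n$ and $\hat J_i^{n-1}$.
\item Draw $a_n,\dots,a_t$ from $\pi_{\theta^n}$. Coupling the actions one at a time shows that the law of the trajectory changes by $O(t^{-1/2}\log^2t)$ in total variation.
\item Draw the first state of the window from the stationary law of $\pi_{\theta^n}$. The law of the window changes by $O(\rho^{T_t})$.
\end{itemize}
After these changes, $\tilde J_i^t$ has mean $J_i(\theta^n)$, and the mean of $\tilde g_i^t$ is the sum of the first $T_t$ terms of \eqref{eq:pg} at $\theta^n$. As $H$ is Lipschitz,
\[
X_t=H(\theta^t)+\xi_t+O(t^{-1/2}\log^3t),
\]
where $\xi_t=X_t-\E[X_t|\F_{t-3T_t}]$.

2. \emph{Averaging.} For $t/2<k\le t$, the error $e_k=\hat X_k-H(\theta^{k+1})$ therefore satisfies
\[
e_k=(1-\alpha_k)e_{k-1}+\alpha_k\big(\xi_k+O(\varepsilon_t)\big).
\]
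The product of the factors $1-\alpha_k$ over this range is at most $\exp(-ct^{1-\kappa})$. Thus
\[
e_t=\sum_{t/2<k\le t}w_k\xi_k+O(\varepsilon_t),\quad w_k=\alpha_k\prod_{j=k+1}^t(1-\alpha_j),
\]
where $\sum w_k\le1$ and so $\sum w_k^2=O(t^{-1/2})$.

Split the sum by the residue of $k$ modulo $\ell=1+3\max_{k\le t}T_k$. Since $\xi_k$ is $\F_{k+1}$-measurable and $\E[\xi_k|\F_{k+1-\ell}]=0$, each part is a sum of martingale differences, also conditionally on $\F_{\lfloor t/4\rfloor}$. By Azuma's inequality, such a sum with terms bounded by $b_k$ exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2\sum b_k^2))$. Take $b_k=Cw_k\log t$ and $x=t^{-1/4}\log^2t$ in each coordinate of each of the $\ell=O(\log t)$ parts. Then $e_t=O(\varepsilon_t)$ except with conditional probability $O(\log t)e^{-c\log^2t}=o(t^{-2})$.

Finally, $\hat X_t-H(\theta^t)=e_t+O(\beta_t)$ and $\beta_t\le\varepsilon_t$. A union bound over $i$ gives the first claim, and the Borel--Cantelli lemma gives the second.\hfill$\blacksquare$

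\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix a run with $\delta_t=O(\varepsilon_t)$. Call $\theta^*\in\LL$ a \emph{descent point} of a real sequence $f_t$ if there are $r,\eta>0$ such that $f_{t+1}\le f_t-\eta\beta_t$ for all large $t$ with $\norm{\theta^t-\theta^*}\le2r$.

\begin{lemma}\label{lem:descent}
a) A convergent sequence has no descent point.

b) Let $f$ be continuous on $\Theta$, and let $Z$ be the set of points of $\LL$ that are not descent points of $f(\theta^t)$. If $f(Z)$ contains no interval, then $f(\theta^t)$ converges.
\end{lemma}
\begin{proof}
a) Let $\theta^*$ be a descent point, and take an arbitrarily large $t$ with $\norm{\theta^t-\theta^*}\le r$. The iterates later leave the ball of radius $2r$, since otherwise $f_k\to-\infty$. The step sizes up to the first exit add up to at least $r/R$, where $R$ is the diameter of $\Theta$. So the sequence drops by $\eta r/R$ and is not Cauchy.

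b) Otherwise, choose $x\notin f(Z)$ strictly between the lower and upper limits. Infinitely many $t$ satisfy $f(\theta^t)\le x<f(\theta^{t+1})$. Since $\theta^{t+1}-\theta^t\to0$, a limiting point of these $\theta^t$ has value $x$. It is then a descent point, which contradicts the increase at these times.
\end{proof}

1. \emph{Descent outside $Z_+\cup Z_0$.} Let $\varsigma=\min_i\varsigma_i$ and $x^\pm=\max\{\pm x,0\}$. Since $\nabla J_i$ is Lipschitz,
\begin{multline}\label{eq:one}
J_i(\theta^{t+1})\le(1-\beta_t)J_i(\theta^t)\\+\beta_t\big(\bar J_i^t(\bar\theta^t)-\varsigma\norm{d^t}^2+C\delta_t\big),\quad 0\le i\le m.
\end{multline}
Whichever update is used, every test point $z\in\Theta$ satisfies
\begin{align}
\max_{i\ge1}\bar J_i^t(\bar\theta^t)&\le\big[\max_{i\ge1}\bar J_i^t(z)\big]^+,\label{eq:test1}\\
\bar J_0^t(\bar\theta^t)&\le\bar J_0^t(z)\quad\text{if }\max_{i\ge1}\bar J_i^t(z)\le0.\label{eq:test0}
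\end{align}

Let $\theta^*\in\LL\setminus Z_+$ be infeasible. Some $z$ has $[\max_{i\ge1}M_i(z;\theta^*)]^+<J(\theta^*)$. By \eqref{eq:one} and \eqref{eq:test1}, $\theta^*$ is a descent point of $J(\theta^t)^+$.

Let $\theta^*\in\LL\setminus Z_0$ be feasible. Then $\theta^*$ is feasible for the convex problem of minimizing $M_0(\cdot\,;\theta^*)$ over $\Theta$ subject to $M_i(\cdot\,;\theta^*)\le0$, $i\ge1$. It is not optimal, because the Slater condition would then supply KKT multipliers. Moving a better feasible point slightly toward a Slater point gives a $z$ with
\[
M_0(z;\theta^*)<J_0(\theta^*),\qquad\max_{i\ge1}M_i(z;\theta^*)<0 .
\]
By \eqref{eq:one} and \eqref{eq:test0}, $\theta^*$ is a descent point of $J_0(\theta^t)$.

The theorem follows once we show $\LL\subseteq Z_+\cup Z_0$.

2. \emph{Case (A).} The set $\{0\}\cup J(\LL\cap Z_+)$ contains no interval. By step 1 and Lemma~\ref{lem:descent}, $J(\theta^t)^+$ converges and has no descent point. If its limit is positive, this gives $\LL\subseteq Z_+$. Otherwise all of $\LL$ is feasible, and the same argument for $J_0$ gives $\LL\subseteq Z_0$.

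3. \emph{Case (B).} Choose $\gamma$ strictly between the two sides of (B). Then $\delta_t=o(t^{-\gamma})$, and for all large $t$,
\[
t^{-\gamma}-(t+1)^{-\gamma}\ge\beta_t(t^{-\gamma}+C\delta_t).
\]
Put $V_t=J(\theta^t)+t^{-\gamma}$, so that $J(\theta^t)^-\le V_t^-+t^{-\gamma}$. Now \eqref{eq:one} and \eqref{eq:test1} with $z=\theta^t$ give, for all large $t$,
\begin{equation}\label{eq:V}
V_{t+1}\le V_t+\beta_tV_t^--\varsigma\beta_t\norm{d^t}^2 .
\end{equation}
If $V_t>0$ for all large $t$, summing gives $\sum_t\beta_t\norm{d^t}^2<\infty$. Otherwise \eqref{eq:V} shows that $V_t\le0$ from some time on. Then eventually $\max_{i\ge1}\hat J_i^t\le\delta_t-t^{-\gamma}\le0$, so \eqref{eq:one} and \eqref{eq:test0} with $z=\theta^t$ give
\[
J_0(\theta^{t+1})\le J_0(\theta^t)-\varsigma\beta_t\norm{d^t}^2+O(t^{-1-\gamma}).
\]
Again $\sum_t\beta_t\norm{d^t}^2<\infty$.

Suppose $\theta^*\in\LL\setminus(Z_+\cup Z_0)$. As $J^+$ and $J_0$ are Lipschitz, step 1 bounds $\norm{d^t}$ away from zero for large $t$ with $\theta^t$ near $\theta^*$. So $\theta^*$ is a descent point of the convergent sequence $-\sum_{k<t}\beta_k\norm{d^k}^2$, contradicting Lemma~\ref{lem:descent}.\hfill$\blacksquare$

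\section{Proof of Corollary \ref{cor}}\label{app:cor}
Here $\LL\cap Z_+$ is empty and $\LL\cap Z_0$ consists of KKT points. Count the affine inequalities defining $\Theta$ among the constraints. At a KKT point, $\nabla J_0$ lies in the span of the active gradients. Choose a set $I$ of active constraints whose gradients form a basis of that span. The point is then critical for $J_0$ on the manifold where the constraints in $I$ vanish and have independent gradients. By the Morse--Sard theorem \cite{sard}, a real $C^k$ function on a $C^k$ manifold of dimension at most $k$ has a null set of critical values. There are finitely many sets $I$, so (A) holds.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
The constants $c,C,K$ and those in $O(\cdot)$ do not depend on $\beta_0\le1$, or on the indices $n$ and $N$ below.

\subsection{The CMDP}
Let $\Theta\subset\mathbb R^2$ be the disc of radius $10$ about the origin. The states are independent uniform signs, whatever the actions. An action is a pair of signs $(a^{(0)},a^{(1)})$, and
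\begin{gather*}
\pi_\theta(a|s)=\prod_{i=0}^1\frac{1+a^{(i)}f_i(\theta)}2,\\
C_0=a^{(0)},\qquad C_1=a^{(1)}+10s,
\end{gather*}
for smooth functions $|f_i|\le1/2$ chosen below. Then $J_i=f_i$, and Assumptions~\ref{as:prob} and~\ref{as:step} hold with $\rho=1/e$. We generate $a_k^{(1)}=\operatorname{sign}(f_1(\theta^k)-U_k)$ from independent uniform variables $U_k\in[-1,1]$.

\subsection{A Timetable}
We have $\hat J_1^t=\sum_k\omega_{k,t}C_{1,k}$ with deterministic nonnegative weights of sum one. Samples more than $j$ steps old have total weight at most $(1-\alpha_t)^{j-2T_t}$, and $\omega_{k,t}=O(\alpha_t)$ for $k>t/4$. Define
\[
Y_k=10s_k-\operatorname{sign}U_k,\qquad W_t=\sum_{t/4<k\le t}\omega_{k,t}Y_k .
\]
The $Y_k$ are i.i.d., bounded and centered, and $W_t$ does not depend on $f_i$ or $\beta_0$. Cauchy--Schwarz on the last $\lceil2/\alpha_t\rceil$ weights gives $\operatorname{Var}W_t\ge c\alpha_t$. By Lindeberg's central limit theorem, the events $B_t=\{W_t\le-2t^{-0.3}\}$ have probability at least $c$ for large $t$.

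The bounded variables $(\log n)^{-1}\sum_{1\le t\le n}t^{-1}\mathbf 1_{B_t}$ therefore do not tend to zero almost surely. So $\sum_tt^{-1}\mathbf 1_{B_t}$ diverges with positive probability, and hence almost surely by Kolmogorov's zero-one law.

Set $p_0=1$. Given $p_n$, choose $q_n>4p_n$ such that
\begin{equation}\label{eq:luck}
\sum_{4p_n\le t<q_n}t^{-1}\mathbf 1_{B_t}\ge n
\end{equation}
with probability at least $1-2^{-n}$. With $\lambda\in(0,1/4)$ fixed below, put
\[
\sigma_n=\lambda e^{-n^2}/q_n,\qquad p_{n+1}=2\lceil\sigma_n^{-10}\rceil .
\]

\subsection{The Functions $f_0$ and $f_1$}
Let $b$ be $2\pi$-periodic, equal to $\lambda\exp(-1/((u-0.4)(2-u)))$ on $(0.4,2)$ and zero on the rest of the period. It increases on $(0.4,1.2)$. Let $h:\mathbb R\to[0,1]$ be smooth and positive exactly on $(2,2\pi+0.6)$, with $h'<0$ on $(2.5,2\pi+0.6)$. Define
\[
F(u)=\tfrac12\cos u,\qquad G(u)=-b(u)+\sum_{n\ge0}\sigma_nh(u-2\pi n).
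\]
Fix $\lambda$ so small that $|b'|\le b^{0.9}/200$ and $\lambda|h'|\le1/2$. Then $|G'|\le1$.

Write $\theta=e^y(\cos\varphi,\sin\varphi)$ and set
\[
u=\varphi-y^2/2,\qquad v=ye^{\varphi}.
\]
The gradients of $u$ and $v$ are orthogonal in $(y,\varphi)$, and hence in $\theta$, because the change of variables is conformal. Since $e^{2\pi}>5$, the strip $\{\varphi>0,\ 0.1<v<0.5\}$ embeds in the plane as a band spiraling toward the unit circle. On it, $\norm\theta\le2$ and $\norm{\nabla u}^2=e^{-2y}(1+y^2)\in[0.4,1]$. Its \emph{core} is the part where $0.2\le v\le0.4$.

Take a smooth cutoff $\chi$, supported in $(0.1,0.5)$ and equal to one on $[0.2,0.4]$. Put
\[
f_0=F(u),\qquad f_1=-b(u)+\chi(v)\sum_{n\ge0}\sigma_nh(u-2\pi n),
\]
where the last term is zero off the strip. The $j$-th derivatives of its $n$-th summand are $O_j(e^{2\pi jn-n^2})$, so $f_1$ is smooth across the unit circle. To extend $f_0,f_1$ to $\Theta$, multiply them by a radial cutoff that equals one for $|y|\le1$ and vanishes near the origin. On the core, $f_1=G(u)$.

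Let $\theta^0$ be the point with $(u,v)=(1,0.3)$, and let $\theta^*=(\cos1,\sin1)$. At both, $f_1=-b(1)<0$ and $\nabla f_0\ne0$.

We use the following properties of two families of intervals.
\begin{itemize}
\item On $I_n^\downarrow=2\pi n+[0.9,3]$, we have $F'\le-0.06$ and $G\le\sigma_n$. There, $G=-b$ wherever $b>0$.
\item On $I_n^\uparrow=2\pi n+[2.9,2\pi+1]$, we have $G'\le-c\sigma_n$. Up to the point $2\pi(n+1)+0.4$, also $G\ge c\sigma_n$ and $|G'|\le C\sigma_n$. Beyond that point, $F'\le-c$.
\end{itemize}

\subsection{An Event of Positive Probability}
Let $N$ be large, depending on $\beta_0$. Divide $[p_N/2,p_N)$ into $2N+1$ blocks of nearly equal length. Let $S$ be the event that $s_t=-1$ throughout the odd blocks and $s_t=1$ throughout the even ones. Then $\Pr(S)>0$. We claim that, for a suitable $K$, the following hold together with probability at least $1/2$ given $S$:
\begin{enumerate}
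\item[(E1)] $\norm{\hat g_i^t-\nabla f_i(\theta^t)}\le K(t+1)^{-0.2}$ for all $t$ and $i=0,1$;
\item[(E2)] $\delta_t\le Kt^{-0.2}$ for all $t\ge4p_N$;
\item[(E3)] for each $n>N$, \eqref{eq:luck} holds and $|U_k|>\sigma_n$ for $0\le k<q_n$.
\end{enumerate}
Indeed, $\varepsilon_t=O(t^{-0.2})$. The gradient part of Appendix~\ref{app:cons} remains valid given the entire state sequence: the terms $10s_k$ are then constants, which the zero-mean score removes just as it removes the baseline. Enlarging $K$ to cover small $t$, we obtain (E1) with conditional probability at least $3/4$. By Lemma~\ref{lem:cons}, (E2) fails with conditional probability $O(1/p_N)$. Event (E3) is independent of $S$ and fails with probability at most $\sum_{n>N}(2^{-n}+e^{-n^2})$. This proves the claim. From now on, assume $S$ and (E1)--(E3).

\subsection{The Iterates Stay in the Core}
Suppose $\theta^t$ is in the core and $K(t+1)^{-0.2}\le1$, so that $\norm{\hat g_i^t}\le2$. Ignoring $\Theta$, both updates project $-\hat g_0^t$ onto the ball with center $-\hat g_1^t$ and squared radius $[\norm{\hat g_1^t}^2-2\hat J_1^t]^+$. The result has norm at most $2$, so the constraint $\Theta$ is indeed inactive. Thus $d^t=-\mu_t\hat g_0^t-(1-\mu_t)\hat g_1^t$ with $\mu_t\in[0,1]$ and
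\begin{equation}\label{eq:mu}
\begin{aligned}
&\mu_t=0&&\text{if }2\hat J_1^t\ge\norm{\hat g_1^t}^2,\\
&\mu_t\ge\min\{1,(-\hat J_1^t/8)^{1/2}\}&&\text{if }\hat J_1^t<0.
\end{aligned}
\end{equation}
Follow $\varphi$ continuously along the iterates, and put $\Phi_t=-\mu_tF'(u_t)-(1-\mu_t)G'(u_t)$. Taylor's formula, (E1) and $\nabla u\perp\nabla v$ give
\begin{align}
u_{t+1}-u_t&=\beta_t\norm{\nabla u(\theta^t)}^2\Phi_t+O(\beta_0(t+1)^{-1.05}),\label{eq:u}\\
v_{t+1}-v_t&=O(\beta_0e^{u_t}(t+1)^{-1.05}).\label{eq:v}
\end{align}
For the boundedly many earlier $t$, these hold with $\mu_t=0$, since $d^t$ is bounded.

Take $\beta_0$ so small that the absolute errors in \eqref{eq:u}, summed over all $t$, plus the length of any one step of $u$, total less than $0.1$. Call the numbers $2\pi n+1$ and $2\pi n+3$ \emph{gates}. Within distance $0.2$ below a gate, $F',G'\le0$, so $\Phi_t\ge0$. Hence, while the iterates are in the core, $u_t$ never falls more than $0.1$ below a gate it has reached. In particular $\varphi_t\ge u_t\ge0.9$.

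On $2\pi n+[4,5]$ we have $F'>0$ and so $\Phi_t\le C\sigma_n$. Crossing this interval takes at least $ce^{n^2}$ steps, whence $e^{u_t}=O((t+1)^{0.01})$. Summing \eqref{eq:v} gives $|v_{t+1}-0.3|\le C\beta_0$. By induction, for small $\beta_0$ the iterates never leave the core. The threshold for $\beta_0$ does not depend on $N$.

\subsection{The Iterates Pass Every Gate}
Between reaching one gate and reaching the next, $u_t$ stays in the corresponding interval $I_n^\downarrow$ or $I_n^\uparrow$, whose length is less than $5$. In each step below, missing the stated deadline would force an advance of more than $5$ by \eqref{eq:u}, once $N$ is large.

1. \emph{Gate $2\pi N+3$ is reached by time $p_N$.} The blocks are much longer than $1/\alpha_{p_N}$. So in the second half of each block, $\hat J_1^t\le-8$ if the block is odd and $\hat J_1^t\ge8$ if it is even. By \eqref{eq:mu}, $\mu_t=1$ or $\mu_t=0$, respectively. In the first case $\Phi_t\ge0.06$ on every $I_n^\downarrow$. In the second, $\Phi_t\ge c\sigma_{N-1}$ on every $I_n^\uparrow$ with $n<N$. The step sizes in half a block add up to at least $c\beta_0\sigma_{N-1}^{-1.5}/N$, and $\sigma_{N-1}^{-0.5}/N\to\infty$. Hence the $j$-th gate after $u_0=1$ is reached by the end of block $j$.

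2. \emph{For $n\ge N$, if gate $2\pi n+3$ is reached by time $q_n$, the next is reached by time $p_{n+1}$.} Otherwise $u_t\in I_n^\uparrow$ for $p_{n+1}/2\le t\le p_{n+1}$. At these times $\delta_t\le K\sigma_n^2$ by (E2). On the first part of $I_n^\uparrow$, it follows that $\hat J_1^t\ge c\sigma_n$ and $\norm{\hat g_1^t}^2\le C\sigma_n^2$, so $\mu_t=0$. On the second part, $F'\le-c$. In both cases $\Phi_t\ge c\sigma_n$. The advance is at least $c\beta_0\sigma_n^{-0.5}-0.1>5$.

3. \emph{For $n>N$, if gate $2\pi n+1$ is reached by time $p_n$, the next is reached by time $q_n$.} Otherwise $u_t\in I_n^\downarrow$ for $p_n\le t\le q_n$. Let $4p_n\le t<q_n$. If $b(u_t)\ge2\delta_t$, then $\hat J_1^t\le-b(u_t)/2$, so $\mu_t\ge\sqrt{b(u_t)}/4$ and $|b'(u_t)|\le0.02\mu_t$. If not, $|b'(u_t)|=O(t^{-0.18})$ by (E2). Since $\sigma_n\le1/t$, in both cases
\[
\Phi_t\ge0.04\mu_t-Ct^{-0.18}.
\]
For $t/4<k\le t$ we have $f_1(\theta^k)\le\sigma_n<|U_k|$, and so $C_{1,k}\le Y_k$. Therefore $\hat J_1^t\le W_t+O(1/t)$. On $B_t$, \eqref{eq:mu} now gives $\mu_t\ge ct^{-0.15}$, that is, $\beta_t\mu_t\ge c\beta_0/t$. By \eqref{eq:luck}, the advance is at least $c\beta_0n-C\beta_0>5$.

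By induction all gates are reached. Thus $\varphi_t\to\infty$ with vanishing increments, and $y_t=v_te^{-\varphi_t}\to0$. So $\LL$ is the unit circle, which contains $\theta^*$.\hfill$\blacksquare$

\end{document}
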